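# A Dichotomy for Scalar Variational Problems over Convex Functions between Two Convex Obstacles

Claude

*Autonomous unpublished manuscript*

Let $n\ge2$ and $f\in C^\infty(\mathbb R^n)$. We minimize $\int_\Omega f(\nabla u)$ among convex functions lying between two convex Lipschitz obstacles with common boundary values. If $f$ is convex, concave, or a function of one linear form plus an affine function, then every admissible function can be deformed into a minimizer without increasing the energy. For every other $f$, Newton's resistance included, suitable polyhedral obstacles approximate the energy levels of any bipartite Ising model by local minima, up to normalization. Computing the minimum to inverse polynomial accuracy is then NP-hard. For $n\ge3$, a lower obstacle and its boundary values suffice for these conclusions.

*Keywords:* Convexity constraint, Newton's problem, second variation, local minima, NP-hardness

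## 1. Introduction

Let $\Omega\subset\mathbb R^n$ be a convex body and $f:\mathbb R^n\to\mathbb R$ be continuous. Let $\underline u\le\overline u$ be convex Lipschitz functions on $\Omega$ that agree on $\partial\Omega$. We study

$$\min_{u\in\mathcal A}J(u):=\int_\Omega f(\nabla u),\qquad \mathcal A:=\{u\text{ convex}:\ \underline u\le u\le\overline u\}.\tag{1}$$

We call the data $(\Omega,\underline u,\overline u)$ *one-obstacle data* if every convex $u\ge\underline u$ with $u=\underline u$ on $\partial\Omega$ automatically satisfies $u\le\overline u$. We call them *polyhedral* if $\Omega$ is a polytope and each obstacle is a maximum of finitely many affine functions.

Lachand-Robert and Peletier [11] showed that $\overline u$ solves (1) when $f$ is convex, and that $\underline u$ does when $f$ is concave. For $n=1$ and one-obstacle data, Carlier [5] treated all continuous $f$. In that case the distributions of $\dot u$ form a convex set, (1) is a linear program, and a concave minorant of $f$ certifies global optimality. The same program has since become central in information design [7, 10].

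The problems that motivate this theory, notably Newton's problem of least resistance [3, 4], involve several variables. There one knows necessary conditions, which give symmetry breaking [2] and developability away from the closure of the singular set [14]. We ask which integrands retain the convex behavior found in [5], and what happens for the others.

Call $p_0$ a *saddle point* of $f$ if $D^2f(p_0)$ has eigenvalues of both signs. Call $f$ a *ridge function* if $f(p)=g(e\cdot p)+\ell(p)$ with $\ell$ affine. For $n\ge2$ we prove the following.

* If $f$ is $C^3$ near a saddle point, then (1) simulates every bipartite Ising model, with one well for each spin configuration (Theorem 3.1). Computing its value to inverse polynomial accuracy is NP-hard, with $n$ and $f$ fixed (Theorem 5.1). Both results hold for one-obstacle data when $n\ge3$.
* For $f\in C^\infty$, a continuous descent to a solution is always possible if and only if $f$ is convex, concave or a ridge function (Theorem 4.1). This also holds for one-obstacle data, including when $n=2$.

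The closest hardness result known to us concerns nested three-dimensional polyhedra with the fewest facets [6]. There the objective is combinatorial. Here it is a fixed integral, and arbitrary convex functions compete.

Section 2 computes the second variation of an indefinite quadratic energy at a piecewise developable surface, and uses it to build spins. Section 3 passes to general integrands and dimensions. Section 4 contains the classification, and Section 5 the consequences for complexity, optimality certificates and Newton's functional.

## 2. Reduction to a system of strings

In this section, $C$ and the constants in $O(\cdot)$ are absolute.

### 2.1. Preliminaries

If $\underline u$ is $\Lambda$-Lipschitz, so is every $u\in\mathcal A$, as one sees by comparing slopes at the ends of chords. The same comparison shows that if $\underline u$ is convex on $\mathbb R^n$, then the extension of $u$ by $\underline u$ is convex.

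For convex $\Lambda$-Lipschitz functions $u,v$, integration by parts along chords gives

$$\int_\Omega|\nabla u-\nabla v|^2\le 8n\Lambda(\operatorname{diam}\Omega)^{n-1}\|u-v\|_\infty.\tag{2}$$

Thus $\mathcal A$ is compact and $J$ is continuous for the uniform norm, which is the topology used throughout.

The next lemma applies the linearization of [5] on parallel lines.

**Lemma 2.1.** *Let $\phi$ be Lipschitz with compact support in $\mathbb R\times[a,b]$, and let $x^2/2+\phi(x,y)$ be convex. Then $y\mapsto\int(\phi_x^2-2\phi)\,dx$ is concave.*

*Proof.* Put $w(p,y):=\sup_x\{px-x^2/2-\phi(x,y)\}$. This function is concave in $y$, since $-w(p,\cdot)$ is a partial infimum of a convex function. For smooth $\phi(\cdot,y)$, the monotone substitution $p=x+\phi_x$ gives

$$\int\Big(w-\frac{p^2}2\Big)dp=-\int\Big(\phi+\frac{\phi_x^2}2\Big)(1+\phi_{xx})\,dx=\frac12\int(\phi_x^2-2\phi)\,dx.$$

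Mollification in $x$ extends the equality of the first and last terms to the general case. □

Fix an integer $L\ge10$ and $\beta\in[0,1]$. Let $R:=[0,L]^2$, and let $\varepsilon=\tau^2$ be smaller than a suitable absolute constant. Define

$$h_j(y):=(j+\tfrac12)y-\tfrac12j(j+1),\qquad h:=\max_{j\in\mathbb Z}h_j,\qquad U(x,y):=\tfrac12x^2+h(y).$$

Then $h=h_j$ on $[j,j+1]$, and $h''=\sum_j\delta_j$. The graph of $U$ consists of parabolic cylinders meeting along curved edges. We study

$$F(u):=\int_R\big(q_\beta(\nabla u)-q_\beta(\nabla U)\big),\qquad q_\beta(p):=p_1^2+\beta p_1p_2-p_2^2.$$

For compactly supported Lipschitz $\phi$ on $\mathbb R^2$, put

$$V(\phi):=\iint\big(h'^2-(h'+\phi_y)^2-2\phi\big),\qquad W(\phi):=\iint\phi_x\phi_y.$$

If $\phi$ is supported in $R$, integration by parts yields

$$F(U+\phi)=\iint\phi_x^2+V(\phi)+\beta W(\phi).\tag{3}$$

For two compactly supported perturbations $u=U+\phi$ and $\hat u=U+\hat\phi$, put $\rho:=\phi-\hat\phi$. Since $\iint\phi_x\hat\phi_y=\iint\phi_y\hat\phi_x$, we have

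$$V(\phi)-V(\hat\phi)=-\iint\big((u_y+\hat u_y)\rho_y+2\rho\big),\qquad W(\phi)-W(\hat\phi)=\iint(\phi_x+\hat\phi_x)\rho_y.\tag{4}$$

### 2.2. The second variation

A *system* is a family $\psi=(\psi_k)_{k\in\mathbb Z}$ of Lipschitz functions supported in $[0,L]$, with $\psi_k=0$ unless $0\le k<2L$. The strings $\psi_{2j}$ and $\psi_{2j+1}$ describe the displacements of the two sides of the $j$-th cylinder. Write $\|\psi\|_\infty:=\sup_k\|\psi_k\|_\infty$ and $\|\psi'\|_2^2:=\sum_k\int\psi_k'^2$. Define

$$c_j[\psi](x,y):=(j+1-y)\psi_{2j}(x)+(y-j)\psi_{2j+1}(x),\qquad T[\psi]:=\max_j\{h_j+c_j[\psi]\}-h,$$

$$B(\psi):=\sum_k\int\psi_k'\psi_{k+1},\qquad Q_\beta(\psi):=\frac12\sum_k\int\big(\psi_k'^2-(\psi_{k+1}-\psi_{k-1})^2\big)+\beta B(\psi).$$

Young's inequality gives

$$Q_\beta(\psi)\ge\tfrac14\|\psi'\|_2^2-CL^2\qquad\text{if }\|\psi\|_\infty\le3.\tag{5}$$

**Lemma 2.2.** *If a system $\xi$ satisfies $\|\xi\|_\infty\le3\varepsilon$ and $\|\xi'\|_\infty=O(\tau)$, then*

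$$V(T[\xi])+\beta W(T[\xi])=Q_\beta(\xi)-\tfrac12\|\xi'\|_2^2+O(L^2\varepsilon^2\tau).$$

*Proof.* Write $\hat\phi:=T[\xi]$, $d_j:=\xi_{2j+1}-\xi_{2j}$ and $g_j:=\xi_{2j}-\xi_{2j-1}$. For fixed $x$, the lines with indices $j-1$ and $j$ cross at $y=j+\eta_j$, where

$$\eta_j=-\frac{g_j}{1+d_j-d_{j-1}}=O(\varepsilon).$$

The $j$-th line realizes the maximum on $[j+\eta_j,j+1+\eta_{j+1}]$. Accounting for the short intervals between $j$ and $j+\eta_j$, we find

$$2\sum_j\hat\phi(x,j)=\sum_k\xi_k+\sum_j|g_j|,\qquad 2\int\hat\phi\,dy=\sum_k\xi_k+\sum_j|g_j\eta_j|,$$

$$\int\hat\phi_y^2\,dy=\sum_j\big(d_j^2+|g_j|+g_j(d_{j-1}+d_j)\big).$$

For the last identity, note that on the short interval the slope $d_{j-1}$ is replaced by $1+d_j$ if $g_j>0$. If $g_j<0$, the slope $d_j$ is replaced by $d_{j-1}-1$.

Since $-\int h'\hat\phi_y\,dy=\sum_j\hat\phi(x,j)$, it follows that

$$V(\hat\phi)=-\sum_j\int\big(|g_j\eta_j|+d_j^2+g_j(d_{j-1}+d_j)\big)=-\frac12\sum_k\int(\xi_{k+1}-\xi_{k-1})^2+O(L^2\varepsilon^3).$$

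In $\int\hat\phi_x\hat\phi_y\,dy$, the function $c_j[\xi]$ on $[j,j+1]$ contributes $\frac12(\xi_{2j}'+\xi_{2j+1}')d_j$. Up to $O(\varepsilon^2\tau)$, the correction from the short interval is $g_j\xi'_{2j}$ if $g_j>0$, and $g_j\xi'_{2j-1}$ if $g_j<0$. In both cases this equals

$$\tfrac12(\xi'_{2j-1}+\xi'_{2j})g_j+\tfrac12|g_j|g_j'.$$

The last term has zero integral in $x$. Hence

$$W(\hat\phi)=\frac12\sum_k\int(\xi_k'+\xi_{k+1}')(\xi_{k+1}-\xi_k)+O(L^2\varepsilon^2\tau)=B(\xi)+O(L^2\varepsilon^2\tau).\qquad\square$$

The following lower bound is the main analytic step. It assumes no structure of $u$ beyond convexity.

**Proposition 2.3.** *Let $u$ be convex on $\mathbb R^2$, equal to $U$ outside $R$, and such that $|u-U|\le2\varepsilon$. Let $\psi$ be the system determined by*

$$u-U=\varepsilon c_j[\psi]\quad\text{on the lines }y=j+\tau\text{ and }y=j+1-\tau,\qquad j\in\mathbb Z.$$

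*Then $\|\psi\|_\infty\le3$ and*

$$\varepsilon^{-2}F(u)\ge Q_\beta(\psi)-C\tau\big(L^2+\|\psi'\|_2^2\big).\tag{6}$$

*Proof.* The bound on $\psi$ follows by solving the defining equations. Put $\phi:=u-U$, $\xi:=\varepsilon\psi$ and $\hat\phi:=T[\xi]$, and use the notation of (4).

Convexity gives $\phi(x+t,y)\ge\phi(x,y)+t\phi_x(x,y)-t^2/2$. Taking $t=\phi_x$, we get $|\phi_x|\le3\tau$. Consequently $\xi'$ and $\hat\phi_x$ are $O(\tau)$.

Fix $x$. We estimate the $y$-integrals in (4) separately on

$$P_j:=[j+\tau,j+1-\tau]\qquad\text{and}\qquad S_j:=[j-\tau,j+\tau].$$

The kink $j+\eta_j$ lies inside $S_j$, so $\rho$ vanishes at the endpoints of all these intervals.

On $S_j$, the function $u(x,\cdot)$ lies above the extensions of its chords over $P_{j-1}$ and $P_j$. Thus $\rho\ge0$. Being convex on each side of the kink, $\rho$ increases up to the kink and then decreases. In particular $\int_{S_j}|\rho_y|=2\max_{S_j}\rho$. The jump of $\hat u_y$ at the kink exceeds $1/2$, so

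$$-\int_{S_j}(u_y+\hat u_y)\rho_y=\int_{S_j}\rho\,d(u_{yy}+\hat u_{yy})\ge\tfrac12\max_{S_j}\rho.$$

The other terms of (4) are $O(\tau\max_{S_j}\rho)$. Hence $S_j$ contributes nonnegatively to $(V+\beta W)(\phi)-(V+\beta W)(\hat\phi)$.

On $P_j$, the function $\rho$ is convex and nonpositive. Therefore

$$\int_{P_j}|\rho_y|=2\max_{P_j}|\rho|\le5\int_{P_j}|\rho|.$$

Convexity of $\phi(x,\cdot)$ on $[j,j+1]$ gives $|\rho_y|\le C\varepsilon/\tau=C\tau$ on $P_j$. Also $\int_{P_j}(u_y+\hat u_y)\rho_y=\int_{P_j}\rho_y^2$, because $\hat u_y$ is constant there. The contribution of $P_j$ is thus at least $(2-C\tau)\int_{P_j}|\rho|$.

By (3), we obtain

$$F(u)\ge V(\hat\phi)+\beta W(\hat\phi)+(1-C\tau)\sum_j\int_{P_j}\int_{\mathbb R}(\phi_x^2-2\rho)\,dx\,dy.$$

The inner integral is concave in $y\in P_j$, by Lemma 2.1 and because $\int\hat\phi\,dx$ is affine there. At the endpoints of $P_j$ it equals $\int(\partial_xc_j[\xi])^2dx$. By the trapezoid inequality, the sum over $j$ is at least $\frac12(1-2\tau)^3\|\xi'\|_2^2$. Lemma 2.2 now gives (6). □

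Call a system *regular* if:

* its components are $C^{1,1}$ and supported in $[1,L-1]$;
* they vanish unless $2\le k<2L-2$;
* $|\psi_k|\le3/2$ and $|\psi_k'|,|\psi_k''|\le2$.

For such a system, put $\ell_{j,p}(x,y):=px-p^2/2+h_j(y)$ and

$$u^\psi(x,y):=\sup_{j\in\mathbb Z,\ p\in\mathbb R}\big\{\ell_{j,p}(x,y)+\varepsilon c_j[\psi](p,y)\big\}.\tag{7}$$

Developable competitors and their description by conjugate functions are familiar from Newton's problem [12, 13].

**Proposition 2.4.** *If $\psi$ is regular, then $u^\psi$ is convex and equals $U$ outside the interior of $R$. Moreover,*

$$u^\psi-U=T[\varepsilon\psi]+O(\varepsilon^2),\qquad\varepsilon^{-2}F(u^\psi)=Q_\beta(\psi)+O(\tau L^2).$$

*Proof.* The function $u:=u^\psi$ is a supremum of affine functions. Writing $c_j=c_j[\psi]$, we have

$$\phi:=u-U=\sup_{j,p}\big\{h_j(y)-h(y)+\varepsilon c_j(p,y)-\tfrac12(p-x)^2\big\}.$$

If $d:=\operatorname{dist}(y,[j,j+1])$, then $h-h_j\ge d$ and $|c_j|\le C(1+d)$. So only pairs with $d\le C\varepsilon$ and $|p-x|\le C\tau$ matter. This proves the assertion about the support.

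For such $j$, the maximizing $p$ satisfies $p-x=\varepsilon\partial_xc_j(x,y)+O(\varepsilon^2)$. The maximum over $p$ is

$$h_j-h+\varepsilon c_j+\tfrac12\varepsilon^2(\partial_xc_j)^2+O(\varepsilon^3).$$

This proves the first estimate.

Now take $\xi_k:=\varepsilon\psi_k+\frac12\varepsilon^2\psi_k'^2$ and $\hat\phi:=T[\xi]$. For $j\le y\le j+1$ we get

$$\rho=\phi-\hat\phi=-\tfrac12\varepsilon^2(y-j)(j+1-y)(\psi'_{2j+1}-\psi'_{2j})^2+O(\varepsilon^3).$$

In the layers $\operatorname{dist}(y,\mathbb Z)\le C\varepsilon$, we have $\rho=O(\varepsilon^3)$. Between two layers, $\rho=O(\varepsilon^2)$, while $u_y$ and $\hat u_y$ vary by $O(\varepsilon)$. On every vertical line, therefore,

$$\int\rho_y^2\,dy\le\int|\rho|\,d(u_{yy}+\hat u_{yy})\le CL\varepsilon^3.$$

Since $\phi_x=p-x$ and $\hat\phi_x$ are $O(\varepsilon)$, formula (4) gives

$$(V+\beta W)(\phi)=(V+\beta W)(\hat\phi)+\frac{\varepsilon^2}6\sum_j\int(\psi'_{2j+1}-\psi'_{2j})^2+O(L^2\varepsilon^2\tau).$$

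The expansion of $p-x$ also gives

$$\iint\phi_x^2=\frac{\varepsilon^2}3\sum_j\int\big(\psi_{2j}'^2+\psi'_{2j}\psi'_{2j+1}+\psi_{2j+1}'^2\big)+O(L^2\varepsilon^3).$$

The two displayed sums, with their coefficients, add up to $\frac12\varepsilon^2\|\psi'\|_2^2$. We conclude by (3) and Lemma 2.2. □

### 2.3. Strings as spins

Let $A$ be an $m\times m$ matrix with entries in $[-1,1]$. Its bipartite Ising energy is

$$H(\sigma):=\sum_{i,l=1}^mA_{il}s_it_l,\qquad\sigma=(s,t)\in\{-1,1\}^{2m}.$$

Each $s_i$ will be carried by one long string of even index. Each $t_l$ will be carried by a column of short strings of odd index. The form $Q_0$ does not couple indices of different parity, so these objects cross without interacting. The term $B$ then supplies the couplings $A_{il}$ at the crossings.

Take $L:=4m+6$ and $x_l:=4l+1$. Put

$$\zeta(x):=(1-x^2/4)_+^2,\qquad\omega(x):=x\zeta(x)/10.$$

These functions are $C^{1,1}$, with $\zeta''\ge-\zeta$, $|\omega|\le0.06$ and $|\omega''|\le0.4$. Define a regular system $\chi$ by

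$$\chi_{4i}(x):=\zeta\big(\operatorname{dist}(x,[3,4m+3])\big)+\sum_lA_{il}\,\omega(x-x_l)\qquad(1\le i\le m),$$

$$\chi_k(x):=\sum_l\zeta(x-x_l)\qquad(k=3,5,\dots,4m+1),$$

with all other components zero. Then $\chi_k\ge0$ and $\chi_k''\ge-\chi_k$.

For each $\sigma$, define a regular system with $|\psi^\sigma_k|=\chi_k$ by

$$\psi^\sigma_{4i}:=s_i\chi_{4i},\qquad\psi_k^\sigma:=(-1)^{(k-1)/2}\sum_lt_l\,\zeta(\cdot-x_l)\quad(k=3,5,\dots,4m+1).$$

We have $\psi^\sigma_k\psi^\sigma_{k+2}=-\chi_k\chi_{k+2}$ for all $k$, and

$$Q_0(\psi)=\sum_k\int\big(\tfrac12\psi_k'^2-\psi_k^2+\psi_k\psi_{k+2}\big).$$

Hence $Q_*:=Q_0(\psi^\sigma)=O(L^2)$ does not depend on $\sigma$. Furthermore,

$$B(\psi^\sigma)=\sum_i\int(\psi^\sigma_{4i})'(\psi^\sigma_{4i+1}-\psi^\sigma_{4i-1})=\gamma H(\sigma),\qquad\gamma:=2\int\omega'\zeta=\frac1{10}\int\zeta^2>0.\tag{8}$$

**Lemma 2.5.** *Let $\psi$ be a system with $|\psi_k|\le\chi_k$ for all $k$. Then $D:=Q_0(\psi)-Q_*\ge0$, and $\|\psi-\psi^\sigma\|_\infty\le CL^2\sqrt D$ for some $\sigma$.*

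*Proof.* On each component $I$ of each set $\{\chi_k>0\}$, make Jacobi's substitution $\psi_k=\theta\chi_k$. Then $|\theta|\le1$ and

$$\int_I\psi_k'^2=\int_I(\chi_k^2\theta'^2-\chi_k\chi_k''\theta^2).$$

Since $\chi_k''+2\chi_k\ge\chi_k$, we obtain

$$D\ge\frac12\sum_{k,I}\int_I\chi_k^2(\theta'^2+1-\theta^2)+\sum_k\int(\chi_k\chi_{k+2}+\psi_k\psi_{k+2}).\tag{9}$$

Every term is nonnegative, so $D\ge0$. For the remaining assertion we may assume that $L^2\sqrt D$ is small.

Let $x_I$ be the midpoint of $I$ if $k$ is odd, and $x_I:=3$ if $k$ is even. Put $\theta_I:=\theta(x_I)$. Whenever $x'$ lies between $x_I$ and $x\in I$, we have $\chi_k(x)\le2\chi_k(x')$. Therefore

$$|\psi_k-\theta_I\chi_k|\le2\int_I\chi_k|\theta'|\le C\sqrt{LD}\quad\text{on }I.$$

Also $\int_I\chi_k^2\ge1$ and $\int_I(\chi_k^2-\psi_k^2)\le2D$. It follows that $1-\theta_I^2\le CL^2\sqrt D$. Thus, on $I$, the function $\psi_k$ is within $CL^2\sqrt D$ of $\chi_k$ or of $-\chi_k$.

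If two consecutive odd strings had the same sign on the same interval, the last sum in (9) would exceed $1$. The signs therefore alternate along each column, and so define a configuration $\sigma$. □

Let $M\ge m$ be an integer larger than a suitable absolute constant. Choose

$$\beta:=M^{-14},\qquad\tau:=M^{-18},\qquad G(u):=\frac{\varepsilon^{-2}F(u)-Q_*}{\beta\gamma}.$$

Let $\pi(u)\in\mathbb R^{2m}$ list the values of $(u-U)/\varepsilon$ at the points $(3,2i+\tau)$, $1\le i\le m$, and $(x_l,3-\tau)$, $1\le l\le m$. Estimates for $\pi$ are understood coordinatewise.

**Proposition 2.6.** *There are polyhedral data $(R,\underline u,\overline u)$ such that $|\pi_i|\le3$ on $\mathcal A$ and the following hold.*

1. *For every $\sigma$, some $u_\sigma\in\mathcal A$ satisfies $\pi(u_\sigma)=\sigma+O(M^{-2})$ and $G(u_\sigma)=H(\sigma)+O(M^{-2})$.*
2. *If $u\in\mathcal A$ and $G(u)\le M$, then for some $\sigma$ we have $\pi(u)=\sigma+O(M^{-2})$ and $G(u)\ge H(\sigma)-CM^{-2}$.*

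*The obstacles are $CL$-Lipschitz and differ by at most $1$. For rational $A$, they are rational and computable in time polynomial in $M$ and the size of $A$.*

*Proof.* We first use nonpolyhedral obstacles. With $\Sigma:=\{1,\dots,L-2\}\times[1,L-1]$ and a large absolute integer $C_1$, set

$$\overline u:=\sup_{j,p}\big\{\ell_{j,p}+\varepsilon|j+1-y|\chi_{2j}(p)+\varepsilon|y-j|\chi_{2j+1}(p)\big\},$$

$$\underline u:=\sup_{j,p}\big\{\ell_{j,p}-\varepsilon c_j[\chi](p,y)-C_1\varepsilon^2\mathbf 1_\Sigma(j,p)\big\}.$$

The first part of the proof of Proposition 2.4 applies to these suprema. They are convex, lie within $2\varepsilon$ of $U$, and equal $U$ outside the interior of $R$. On $\mathbb R\times P_j$,

$$\overline u-U=\varepsilon c_j[\chi]+O(\varepsilon^2),\qquad\underline u-U=-\varepsilon c_j[\chi]+O(\varepsilon^2).\tag{10}$$

Put $u_\sigma:=u^{\psi^\sigma}$. Clearly $u_\sigma\le\overline u$. For the indices relevant to $\underline u$, both weights $j+1-y$ and $y-j$ are at least $-C\varepsilon$. Hence $c_j[\psi^\sigma]\ge-c_j[\chi]-C\varepsilon\mathbf 1_\Sigma$, and $u_\sigma\ge\underline u$ by the choice of $C_1$. Assertion 1 follows from Proposition 2.4 and (8).

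Now let $u\in\mathcal A$ satisfy $G(u)\le M$, and let $\psi$ be given by Proposition 2.3. By (5) and (6), $\|\psi'\|_2\le CL$. By (10), $|\psi_k|\le\chi_k+C\tau$. The truncation

$$\tilde\psi_k:=\operatorname{sign}(\psi_k)(|\psi_k|-C\tau)_+$$

therefore satisfies $|\tilde\psi_k|\le\chi_k$ and $|\tilde\psi_k'|\le|\psi_k'|$.

For any two systems $\xi,\tilde\xi$, integration by parts gives

$$|B(\xi)-B(\tilde\xi)|\le CL\big(\|\xi'\|_2+\|\tilde\xi'\|_2\big)\|\xi-\tilde\xi\|_\infty.\tag{11}$$

So truncation increases $Q_\beta$ by at most $C\tau L^2$. With $D:=Q_0(\tilde\psi)-Q_*\ge0$, inequality (6) becomes

$$D+\beta B(\tilde\psi)\le\beta\gamma G(u)+C\tau L^2.\tag{12}$$

Since $L\le10M$ and $|B(\tilde\psi)|\le CL^2$, we get $D\le CM^{-12}$. Lemma 2.5 gives $\|\tilde\psi-\psi^\sigma\|_\infty\le CM^{-4}$ for some $\sigma$, which proves the estimate for $\pi(u)$. By (8) and (11), $B(\tilde\psi)=\gamma H(\sigma)+O(M^{-2})$. Inserting this in (12) proves assertion 2.

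Finally, restrict both suprema to $0\le j<L$ and $p\in\delta\mathbb Z\cap[0,L]$, where $1/\delta$ is a power of $M$. The new obstacles are polyhedral and ordered. They agree on $\partial R$, where only pairs outside $\Sigma$ matter. On $R$ they differ from the old ones by at most $CL\delta$.

Suppose that $u$ is admissible for either pair, and that $\underline w$ is the lower obstacle of the other pair. Then $\max(u-CL\delta,\underline w)$ is admissible for the other pair and lies within $CL\delta$ of $u$. By (2), this replacement changes $G$ and $\pi$ by at most $M^{-2}$, provided $1/\delta$ is a large enough fixed power of $M$. The proof of assertion 2 also works under the hypothesis $G(u)\le M+1$. Both assertions therefore pass to the polyhedral data. □

## 3. A universality theorem

From now on, constants may depend on $n$, $f$ and $p_0$. Saddle points form an open set where $f$ is $C^2$, so taking $p_0$ rational is no restriction.

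**Theorem 3.1.** *Let $n\ge2$, and let $f$ be $C^3$ near a saddle point $p_0\in\mathbb Q^n$. There are constants $N_0,C$ with the following property.*

*For every $m\times m$ matrix $A$ with entries in $[-1,1]$ and every integer $N\ge\max(N_0,2m^2)$, there exist polyhedral data, numbers $\alpha_0\in\mathbb R$ and $\alpha_1\ge N^{-C}$, and disjoint open subsets $\mathcal A_\sigma$ of $\mathcal A$, indexed by $\sigma\in\{-1,1\}^{2m}$, such that $\hat J:=(J-\alpha_0)/\alpha_1$ satisfies:*

1. *$\hat J\ge N$ on $\mathcal A\setminus\bigcup_\sigma\mathcal A_\sigma$;*
2. *$\hat J$ attains its minimum on each $\mathcal A_\sigma$, and $\big|\min_{\mathcal A_\sigma}\hat J-H(\sigma)\big|\le1/N$.*

*If $n\ge3$, the data are one-obstacle data.*

*If $A$ is rational, so are the data and $\alpha_1$. Given $f(p_0)$, $Df(p_0)$ and $D^2f(p_0)$ to within $N^{-C}$, one can compute the data, $\alpha_1$, and $\alpha_0$ to within $\alpha_1/N$, in time polynomial in $N$ and the size of $A$.*

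*Proof. Step 1: adding variables.* Apply Proposition 2.6 with $M:=N^{3(n-2)+2}$, and denote its obstacles by $\underline u,\overline u$. On the planar class we have $-N\le G\le N^C$.

Let $Z:=[-1,1]^{n-2}$. For $n\ge3$, define on $R\times Z$

$$\overline v(x,y,z):=\overline u(x,y),\qquad\underline v(x,y,z):=\max\Big(\underline u(x,y),\ \overline u(x,y)-\frac{1-|z|_\infty}{\kappa}\Big),$$

where $1/\kappa$ is a large fixed power of $N$. These obstacles are polyhedral and agree on the boundary. A convex function equal to $\overline u$ on $R\times\partial Z$ lies below $\overline v$, so they are one-obstacle data. For $n=2$, the set $Z$ is a point and we keep the planar data.

Every slice $v^z:=v(\cdot,\cdot,z)$ of an admissible $v$ belongs to the planar class. Let $\overline G(v)$ be the average of $G(v^z)$ over $Z$.

The admissible function $v_\sigma:=\max(u_\sigma,\underline v)$ has slices $u_\sigma$ for $|z|_\infty\le1-\kappa$. By the choice of $\kappa$,

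$$\operatorname{sign}\pi(v_\sigma^0)=\sigma,\qquad\overline G(v_\sigma)=H(\sigma)+O(N^{-2}).\tag{13}$$

We claim that if $\overline G(v)\le N+1$, then no coordinate of $\pi(v^0)$ vanishes and

$$\overline G(v)\ge H\big(\operatorname{sign}\pi(v^0)\big)-CN^{-2}.\tag{14}$$

For $n=2$ this follows from Proposition 2.6. For $n\ge3$, call $z$ *bad* if $G(v^z)>M$. Since $G\ge-N$, the bad points occupy a fraction at most $3N/M$ of $Z$.

Put $r:=N^{-3}$. Each function $z\mapsto\pi_i(v^z)$ is convex and bounded in absolute value by $3$. It is therefore $6/r$-Lipschitz on $(1-r)Z$ for the maximum norm. If it vanished at a point of $(1-2r)Z$, its absolute value would be at most $1/2$ on a cube of half-side $r/12$. By Proposition 2.6, this whole cube would be bad. That is impossible, since $(r/12)^{n-2}>3N/M$ for large $N$.

Thus $\operatorname{sign}\pi(v^z)$ is a constant $\sigma$ on $(1-2r)Z$. On this set, $G(v^z)\ge H(\sigma)-CM^{-2}$, trivially so at bad points. Its complement occupies a fraction $O(r)$ of $Z$, and there $G(v^z)\ge H(\sigma)-2N$. This proves (14).

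*Step 2: localization at the saddle point.* Let $q(p):=\frac12D^2f(p_0)p\cdot p$. Fix two rational vectors on which $q$ has opposite signs. Orthogonalizing them with respect to $q$ gives $b_1,b$ such that

$$q(p_1b_1+p_2b)=p_1^2-p_2^2.$$

Complete them to a basis by fixed rational vectors $b_3,\dots,b_n$. With $b_2:=\frac\beta2b_1+\sqrt{1+\beta^2/4}\,b$, we have

$$q(p_1b_1+p_2b_2)=q_\beta(p_1,p_2).$$

Let $1/\lambda$ be a large fixed power of $N$. Choose an invertible rational matrix $E$ whose first two columns are within $\lambda$ of $b_1,b_2$, and whose other columns are $\lambda b_3,\dots,\lambda b_n$. Transform the obstacles and the admissible functions by

$$u(X):=p_0\cdot X+\lambda v(E^TX),\qquad X\in\Omega:=E^{-T}(R\times Z).\tag{15}$$

This is a homeomorphism of admissible classes. It preserves polyhedral data and one-obstacle data.

We have $|\nabla v|\le N^C$, with $C$ independent of $\lambda$. Taylor's formula gives

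$$f(\nabla u)=f(p_0)+\lambda Df(p_0)\cdot E\nabla v+\lambda^2q_\beta(v_x,v_y)+O(\lambda^3N^C).$$

The integral of the linear term is determined by the boundary values. For $\lambda$ small enough, it follows that

$$J(u)=\alpha_0+\alpha_1\big(\overline G(v)+O(N^{-2})\big),\qquad\alpha_1:=\frac{2^{n-2}\lambda^2\varepsilon^2\beta\gamma}{|\det E|},\tag{16}$$

with $\alpha_0$ independent of $v$.

Let $\mathcal A_\sigma$ consist of those $u$ for which $\sigma_i\pi_i(v^0)>0$ for all $i$. Assertion 1 follows from (16) and the claim in Step 1.

The compact set $\{\hat J\le N-1\}$ is covered by the disjoint open sets $\mathcal A_\sigma$. It meets each of them, by (13) and $|H|\le N/2$. Each minimum is therefore attained, and (13), (14) and (16) give assertion 2.

Finally, $b_1$ and $b$ depend smoothly on $q$, so an approximation of $q$ suffices to compute $E$. The constant $\alpha_0$ is affine in $f(p_0)$ and $Df(p_0)$. Its coefficients are bounded by $N^C$ and are obtained by integrating explicit rational piecewise polynomials. This proves the assertions about computation. □

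**Remark.** The map sending $u$ to the distribution $\nu_u$ of $\nabla u$ is continuous by (2). It is injective on $\mathcal A$ by Brenier's uniqueness theorem [1]. Hence it is a homeomorphism onto its image $\mathcal B$, and $J(u)=\int f\,d\nu_u$. In the setting of [5], $\mathcal B$ is convex. For the data of Theorem 3.1, its intersection with a single half-space has at least $4^m$ connected components. In particular, no homeomorphism of $\mathcal A$ onto a convex set can make $J$ convex.

## 4. A necessary and sufficient condition on the integrand

Say that (1) has the *descent property* if every $u\in\mathcal A$ can be joined to a solution by a continuous path in $\mathcal A$ along which $J$ is nonincreasing. Any problem that becomes a convex program after a homeomorphic change of unknown has this property.

**Theorem 4.1.** *Let $n\ge2$ and $f\in C^\infty(\mathbb R^n)$. The following are equivalent:*

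1. *$f$ is convex, concave or a ridge function;*
2. *(1) has the descent property for all data;*
3. *(1) has the descent property for all one-obstacle data;*
4. *$f$ has no saddle point.*

*Proof.* **$1\Rightarrow2$.** We claim no novelty for this implication. By [11], if $f$ is convex and $u\ge v$ are convex Lipschitz functions with the same boundary values, then $J(u)\le J(v)$. So the segment towards $\overline u$ works for convex $f$, and the segment towards $\underline u$ works for concave $f$.

For a ridge function, the affine part contributes a constant. After a rotation we may assume $f(p)=g(p_1)$. Write points as $(x,y)\in\mathbb R\times\mathbb R^{n-1}$. Given $u_0\in\mathcal A$ and a solution $u_1$, use partial infimal convolution (see [15]):

$$u_t(x,y):=\min\big\{(1-t)u_0(x_0,y)+tu_1(x_1,y):\ (1-t)x_0+tx_1=x\big\},$$

where $(x_0,y),(x_1,y)\in\Omega$. This function is convex. It lies above $\underline u$ by convexity, and below $\overline u$ by the choice $x_0=x_1=x$.

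Its conjugate in $x$ is affine in $t$. Since conjugation preserves uniform distances, $t\mapsto u_t$ is continuous. On each chord, the derivative of the conjugate is the distribution function of the slope, up to a constant. Hence $J(u_t)=(1-t)J(u_0)+tJ(u_1)$, as in [5].

**$2\Rightarrow3$** is immediate.

**$3\Rightarrow4$.** Suppose that $f$ has a saddle point. For $n\ge3$, apply Theorem 3.1 with $m=1$ and $A=(1)$. No nonincreasing path leads from the bottom of a well with $H=1$ to a solution.

For $n=2$, take $L=10$, $\beta=0$, and the one-obstacle data on $R$ with lower obstacle $U$. Consider

$$F_\mu(u):=F(u)-\mu\int_R(u_y^2-U_y^2).$$

Let $\psi$ have the single nonzero component $\psi_2=\zeta(\cdot-5)$. Then $Q_0(\psi)\le-\frac12\int\zeta^2<0$. For small $\varepsilon$, the function $w:=u^\psi\ge U$ is admissible, and $F(w)<0$ by Proposition 2.4. Fix this $w$, and then fix $\mu>0$ with $F_\mu(w)<0$.

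Let $u=U+\phi$ be admissible, with $r:=\max\phi>0$ small. Proposition 2.3 with $\varepsilon=r$, together with (5), gives $F(u)\ge-Cr^2$.

Since $\phi$ is convex in $y$ between consecutive integers, it attains its maximum at a point $(x_0,j)$. Convexity of $u$ gives $\phi(x,j)\ge r-(x-x_0)^2/2$. As $\phi\ge0$,

$$-\int_R(u_y^2-U_y^2)=\int dx\int\phi\,d(u_{yy}+U_{yy})\ge\int\phi(x,j)\,dx\ge r^{3/2}.$$

Thus $F_\mu(u)\ge\frac\mu2\|u-U\|_\infty^{3/2}$ on a small closed ball around $U$.

The form $p_1^2-(1+\mu)p_2^2$ is linearly equivalent to $q$. Apply (15) with the corresponding fixed matrix $E$, and let $\lambda\to0$. After normalization, $J$ converges uniformly to $F_\mu$. For small $\lambda$, a nonincreasing path from the image of $U$ cannot leave the image of the ball. However, the image of $w$ has lower energy than every point of that set. The descent property fails.

**$4\Rightarrow1$.** The graph of $f$ is a complete smooth hypersurface. Its second fundamental form is semidefinite at each point, so its sectional curvatures are nonnegative.

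If they do not all vanish, Sacksteder's theorem [17] says that the hypersurface bounds a convex set. Then $f$ is convex or concave. If they all vanish, the theorem of Hartman and Nirenberg [9] says that it is a cylinder over a plane curve. It is then invariant under an $(n-1)$-dimensional space of translations containing no nonzero vertical vector. This means that $f$ is a ridge function. □

## 5. Applications and examples

### 5.1. Complexity and optimality certificates

Fix $n$ and $f$. The *value problem* takes rational polyhedral data and an integer $K$ written in unary. It asks for $\min_{\mathcal A}J$ to within $1/K$.

**Theorem 5.1.** *Let $n\ge2$, and let $f$ be $C^3$ near a saddle point. Then the value problem is NP-hard under polynomial-time Turing reductions. For $n\ge3$, it remains so for one-obstacle data.*

*Proof.* For $\underline u=\overline u=p\cdot X$ on the unit cube, the value is $f(p)$. By finite differences, an oracle for the value problem therefore supplies the approximations of $f(p_0)$, $Df(p_0)$ and $D^2f(p_0)$ needed in Theorem 3.1.

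Let $\mathcal L$ be the Laplacian of a simple graph on $m$ vertices, and let $c$ be the size of a maximum cut. Computing $c$ is NP-hard [8]. We use the standard passage to a bilinear form (compare [16]). Since $\mathcal L$ is positive semidefinite,

$$\max_{s,t\in\{-1,1\}^m}s\cdot\mathcal Lt=\max_{s\in\{-1,1\}^m}s\cdot\mathcal Ls=4c.$$

Apply Theorem 3.1 with $A:=-\mathcal L/m$ and $N:=\max(N_0,10m^2)$. Then

$$\Big|\min_{\mathcal A}\hat J+\frac{4c}m\Big|\le\frac1N.\tag{17}$$

One call with $K=\lceil N/\alpha_1\rceil\le N^C$ gives $4c/m$ to within $3/N<2/m$. This determines $c$. □

In one variable, the multiplier of [5] proves a sharp lower bound for the minimum. To formalize an efficient analogue, call a *certificate system* a polynomial-time algorithm that receives an instance of the value problem, a rational number $a$, and a word of polynomial length. It must satisfy two requirements:

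* it accepts only if $\min_{\mathcal A}J\ge a$;
* it accepts some word whenever $\min_{\mathcal A}J\ge a+1/K$.

Nothing is assumed about what the word encodes or how it is found.

**Corollary 5.2.** *Under the assumptions of Theorem 3.1, suppose that $f(p_0)$, $Df(p_0)$ and $D^2f(p_0)$ can be computed to within $1/K$ in time polynomial in $K$. Then no certificate system exists unless $\mathrm{NP}=\mathrm{coNP}$. For $n\ge3$, this holds already for one-obstacle data.*

*Proof.* Given a graph and an integer $c_0$, construct the data used in (17). Take $K:=\lceil m/\alpha_1\rceil$, and take $a$ within $\alpha_1/N$ of $\alpha_0-\alpha_1(4c_0+2)/m$.

By (17), $\min J\ge a+1/K$ if $c\le c_0$, whereas $\min J<a$ if $c>c_0$. A certificate system would thus place the coNP-complete question "is $c\le c_0$?" in NP. □

### 5.2. Newton's resistance

The resistance of a convex body $\mathcal K\subset\mathbb R^{n+1}$ with outer normal $\nu$ is

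$$\int_{\partial\mathcal K}\max(-\nu_{n+1},0)^3\,d\mathcal H^n.$$

Its minimization among convex bodies nested between two given sets was introduced by Buttazzo and Guasoni [4].

**Proposition 5.3.** *In each fixed dimension $n+1\ge3$, it is NP-hard under Turing reductions to compute the least resistance of a convex body nested between two given rational polytopes, to within $1/K$ with $K$ in unary.*

*Proof.* The Hessian of $f(p)=1/(1+|p|^2)$ at $(1,0,\dots,0)$ is $\frac12\operatorname{diag}(1,-1,\dots,-1)$. So Theorem 5.1 applies.

Given rational polyhedral data, choose a rational $z_0>\max\overline u$ and put

$$\mathcal K(u):=\{(X,z):X\in\Omega,\ u(X)\le z\le z_0\}.$$

The convex bodies between the polytopes $\mathcal K(\overline u)$ and $\mathcal K(\underline u)$ are exactly the sets $\mathcal K(u)$ with $u\in\mathcal A$. The resistance of $\mathcal K(u)$ is $J(u)$. □

**Remark.** The polytopes in Proposition 5.3 are part of the input. The result does not determine the complexity of Newton's classical problem, where only a base and a height are prescribed. For $n=2$ and one-obstacle data, Theorem 4.1 shows that the descent property fails for every smooth integrand with a saddle point. We have not proved NP-hardness in that case.
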